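# The Sharp Label Complexity of Class-Conditional Prediction Sets under Adaptive Acquisition and Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets that are reliable for every class need classwise calibration, and after an unrestricted distribution shift this takes target labels. Han et al. (2026) showed that recovering all $K$ thresholds to tolerance $\eta$ costs $\Theta(K\eta^{-2}\log K)$ labels. Their lower bounds fix the confidence and the sampling plan, and they match for a mixed stream only when the foreground classes are balanced. We remove these restrictions and determine the leading constant. Let $1-\alpha$ be the coverage, $1-\delta$ the confidence, and $v=\alpha(1-\alpha)$. As $K\to\infty$ and $\eta/v\to0$, a class-stratified audit needs $(8+o(1))v\eta^{-2}K\log(K/\delta)$ labels, even if it samples and stops adaptively. A stream with arbitrary prevalences $\pi$ needs $(4+o(1))v\eta^{-2}T(\pi,\delta)$ labels, where $T$ is the $1-\delta$ quantile of $\max_c Z_c^2/\pi_c$ for independent standard normals. Freely chosen label queries have the same cost. These formulas hold for every feature law and every tie-free score, uniformly in $\alpha$, $\pi$ and $\delta\le1/2$, and within absolute factors for every $K\ge2$. For balanced classes we also determine the cost of controlling expected set size, including its leading constant.

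## 1 Introduction

A prediction set lists the labels that a classifier cannot rule out. Class-conditional coverage asks that the list contain the truth at a prescribed rate within each class. It is the appropriate goal when a rare class matters as much as a common one. Large sets meet it trivially, so a useful rule must also keep each threshold near the smallest valid one.

After deployment, these thresholds may have moved. Han et al. (2026) proved that source labels and unlabeled target inputs cannot locate them under unrestricted joint shift. They then showed that a labeled audit with class counts fixed in advance costs $\Theta(K\eta^{-2}\log K)$ labels at fixed confidence.

An auditor has more freedom than this. It can revisit uncertain classes, stop early, or choose which inputs to have labeled. It also faces one particular score and a class distribution that may be far from uniform. Han et al. list adaptive acquisition, varying confidence, general imbalance and expected set size as lying outside their matching lower bounds.

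**Central question.** For a given score and given class prevalences, how many target labels does the best possible audit need?

Our answer rests on one comparison and one construction. The comparison bounds the success probability of any adaptive experiment on a suitable family by that of a fixed Gaussian experiment. The construction places such a family on top of any feature law and score, so that no input is appreciably better to query than a random one. Classwise empirical quantiles attain the resulting bound.

Our contributions are:

- We determine the label complexity, with its leading constant, for adaptive stratified sampling, mixed streams and label queries. For stratified audits, tracing the proofs of Han et al. places the coefficient of $K\eta^{-2}\log K$ between $\frac32v^2$ and $2$. We show that it is $8v$. At $\alpha=0.1$, this replaces the range $[0.012,2]$ by $0.72$.
- We characterize the cost of every prevalence vector at every confidence $1-\delta\ge1/2$. The earlier stream upper bound can be too large by a factor of order $\log K$.
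- We prove these lower bounds for every source law, feature law and tie-free score. The earlier bounds use specially built instances.
- We give matching bounds for total expected set size with balanced classes.

## 2 Related work

**Classwise calibration and target audits.** The closest work is Han et al. (2026). We use their problem formulation and their device of background classes that absorb a perturbation of the labels. Calibration by order statistics goes back to Wilks (1941), and Vovk (2012) gives its conformal interpretation. Angelopoulos and Bates (2021) and Marques F. (2023) compute the sample size at which one order statistic has coverage in a given window. Our upper bounds use this classical estimator, and the main novelty is in the lower bounds. Oliveira and Saporito (2026) calibrate classwise from label proportions. They prove a two-point lower bound for estimating one class's coverage at a fixed threshold.

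**Sequential estimation.** Stein and Wald (1947) proved that sequential sampling does not improve fixed-width intervals for a normal mean with known variance; see also Wolfowitz (1950). Our comparison extends this phenomenon to many parameters and to non-Gaussian adaptive designs, and it borrows the idea of a diffuse prior. Its one-dimensional step is an elementary relative of the Gaussian comparisons of Brascamp and Lieb (1976).

**Adaptive designs.** Choosing which inputs to label can help on favorable laws (Zrnic and Candès, 2024). Armstrong (2022) derives efficiency bounds for adaptive designs from a submodel in which all actions are equally informative. We use the same equalizing principle. His bounds come from local asymptotic normality in fixed dimension, whereas ours must allow the dimension and $1/\delta$ to grow at arbitrary rates.

**Related-work matrix.** Scope of the closest lower bounds.

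| Work | Estimand | Acquisition | Confidence | Precision |
|---|---|---|---|---|
| Stein and Wald (1947) | One normal mean | Optional stopping | Varying | Exact |
| Armstrong (2022) | Treatment effect | Adaptive | Fixed loss | Leading constant |
| Oliveira and Saporito (2026) | One class coverage | Fixed bags | Varying | Order |
| Han et al. (2026) | All class quantiles | Fixed counts; balanced stream | Fixed | Order, $\alpha$ fixed |
| This work | All class quantiles | Adaptive; any prevalences | Varying | Leading constant |

## 3 Problem and information model

Fix a target feature law $Q$ and a score $s(x,c)$ for $c=1,\dots,K$. Thresholds $q$ define the set $C_q(x)=\{c:s(x,c)\le q_c\}$. We assume throughout that the score is *tie-free*, meaning that each $G_c(t)=Q\{s(X,c)\le t\}$ is continuous.

A target law $P$ consists of $Q$ and a label kernel $p(c\mid x)$. Its prevalences $\pi_c=P(Y=c)$ are ordered so that $0<\pi_1\le\dots\le\pi_K$. Put
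$$F_c(t)=P\{s(X,c)\le t\mid Y=c\},\qquad q_c^\star=\inf\{t:F_c(t)\ge1-\alpha\},\qquad v=\alpha(1-\alpha).$$
Each $F_c$ is continuous because $G_c$ is. The auditor knows $Q$, $s$, $\pi$ and an arbitrary source law. The kernel is unknown and otherwise unrestricted.

**Validity and usefulness.** We use the events of Han et al.:
$$\mathcal V=\{F_c(\hat q_c)\ge1-\alpha\ \ \forall c\},\qquad \mathcal E_\varepsilon=\{|\hat q_c-q_c^\star|\le\varepsilon\ \ \forall c\},$$
$$\mathcal P_\eta=\{0\le F_c(\hat q_c)-(1-\alpha)\le\eta\ \ \forall c\}.$$

**Three acquisition regimes.** One label buys one of the following.

1. *Stratified:* choose a class $c$ and receive a fresh $X\sim P(\cdot\mid Y=c)$.
2. *Stream:* receive a fresh pair $(X,Y)\sim P$.
3. *Query:* choose any input $x$ and receive a fresh $Y\sim p(\cdot\mid x)$.

The choices, the stopping time and the output may depend measurably on all past observations and on internal randomness. Queries can simulate both the stream and active learning from an unlabeled pool of any size.

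For a regime $\mathsf r$, let $N^\star_{\mathsf r}$ be the least $n$ such that some procedure using at most $n$ labels attains $\mathcal P_\eta$ with probability at least $1-\delta$, for every kernel with prevalences $\pi$. We always take $0<\delta\le1/2$.

**The prevalence functional.** Let $\gamma(z)=\Pr(Z^2\le z)$ for a standard normal $Z$. Define $T=T(\pi,\delta)$ by
$$\prod_{c=1}^K\gamma(\pi_cT)=1-\delta .$$
Lemma 5 shows that, within absolute factors,
$$T(\pi,\delta)\asymp\max_{1\le j\le K}\frac{\log(j/\delta)}{\pi_j}.\tag{1}$$
For uniform $\pi$, it gives $T\sim2K\log(K/\delta)$ as $K/\delta\to\infty$.

## 4 What adaptive labels can reveal

We first bound what a general adaptive experiment can achieve. Let $\theta$ be uniform on $\Theta=[-R,R]^d$. Suppose that action $a$ yields an observation with law
$$dP^a_\theta=(1+\langle\theta,h^a\rangle)\,dP^a_0,\qquad \int h^a\,dP_0^a=0,\qquad R\sum_{c=1}^d|h^a_c|\le\xi .\tag{2}$$
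Its information about coordinate $c$ is $I_c(a)=\int(h_c^a)^2\,dP_0^a$. A procedure chooses actions $a_1,a_2,\dots$ and stops at a time $N$ with $\mathbb EN<\infty$. It accumulates information $A_c=\sum_{t\le N}I_c(a_t)$.

**Proposition 1 (Gaussian comparison).** *There are absolute constants $C,\xi_0>0$ with the following property. Let $0<\xi\le\xi_0$ and $0<\eta\le\xi^3R$. Suppose the output $\hat\theta$ satisfies $\|\hat\theta-\theta\|_\infty\le\eta/2$ on an event $\mathcal S$ of probability at least $1-\delta$. Then, with $\bar A_c=\mathbb E[A_c\mid\mathcal S]+\xi\,\mathbb EA_c$,*
$$\prod_{c=1}^d\gamma\Big((1+C\xi)\frac{\eta^2\bar A_c}{4}\Big)\ge1-\delta .$$

**Proof idea.** Adaptive choices and stopping cancel from the posterior. Along each coordinate, the curvature of the log posterior is the observed information. A density with limited curvature cannot concentrate on an interval much more than the corresponding Gaussian does. We apply this fact one coordinate at a time, and then use convexity to replace the observed information by its mean. Appendix A.2 has the details.

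**Reach of the result.** The constants do not depend on $d$ or $\delta$. The posterior need not factor over coordinates. This matters here because label probabilities sum to one, so a single answer can depend on every coordinate.

## 5 Optimal auditing and label complexity

The optimal audit aims at the middle of the allowed coverage window.

> **Algorithm 1: Centered target audit.**
> *Input:* $m_c$ true-class scores for each class $c$, and a level $\nu$, by default $1-\alpha+\eta/2$.
> *Output:* $\hat q_c$ is the $\lceil m_c\nu\rceil$-th smallest score of class $c$, or $+\infty$ if $m_c=0$.

It uses equal class counts in the stratified regime and independent pairs in the other two.

**Theorem 2 (Sharp target-label cost).** *Fix any $K\ge2$, $\alpha\in(0,1)$, $\delta\in(0,1/2]$, feature law $Q$, tie-free score $s$ and prevalences $\pi$. Put*
$$n_{\rm strat}=\frac{8v}{\eta^2}\,K\log\frac K\delta,\qquad n_{\rm stream}=n_{\rm query}=\frac{4v}{\eta^2}\,T(\pi,\delta).$$
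*For every $\xi>0$ there are $c_\xi>0$ and $K_\xi$, depending on $\xi$ alone, such that the following hold in each regime $\mathsf r$.*

*(a) If $\eta\le c_\xi v$, then $N^\star_{\mathsf r}\le(1+\xi)n_{\mathsf r}$, and Algorithm 1 attains this bound.*

*(b) If $\eta\le c_\xi v$ and $K\ge K_\xi$, then $N^\star_{\mathsf r}\ge(1-\xi)n_{\mathsf r}$.*

*(c) For an absolute constant $c_0>0$ and every $K\ge2$, if $\eta\le c_0v$, then $N^\star_{\mathsf r}\ge c_0n_{\mathsf r}$.*

*(d) After multiplication by $1-\delta$, the bounds in (b) and (c) also hold for the worst-case expected number of labels.*

Thus adaptivity and complete knowledge of $Q$ save only a vanishing fraction of the worst-case budget when there are many classes.

By (1), the $j$-th rarest class is charged $\log(j/\delta)$. The stream bound of Han et al. charges every class $\log(K/\delta)$. For example, let one class have prevalence $K^{-2}$ and let the others be equal. At fixed $\alpha$ and $\delta$, their bound has order $K^2\eta^{-2}\log K$, while the true cost has order $K^2\eta^{-2}$.

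**Corollary 3 (Threshold recovery).** *Restrict to laws for which each $F_c$ has density at least $f_{\min}$ on $[q_c^\star,q_c^\star+\varepsilon]$. Replace $\mathcal P_\eta$ by $\mathcal V\cap\mathcal E_\varepsilon$, and set $\eta=f_{\min}\varepsilon$. Then Theorem 2(a) holds for every tie-free score. Parts (b)–(d) hold for a suitable classwise nondecreasing rescaling of every tie-free score.*

**Why the bounds match.** With $m$ scores, the coverage of an empirical quantile is nearly normal with variance $v/m$. It therefore lands in the window with probability about $\gamma(m\eta^2/4v)$. For the converse, we move mass $\theta_c$ from low to high scores within class $c$. A useful threshold then estimates $\theta_c$ within $\eta/2$. A stratified draw carries total information about $1/v$ at most. After suitable weighting of the low and high regions, a query carries information about $\pi_c/v$ at most on $\theta_c$, wherever it is placed. Proposition 1 returns the same Gaussian product.

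We next consider expected set size, whose excess over the oracle thresholds is
$$\mathrm{Exc}(\hat q)=\mathbb E_Q|C_{\hat q}(X)|-\mathbb E_Q|C_{q^\star}(X)|=\sum_c\{G_c(\hat q_c)-G_c(q_c^\star)\}.$$
Assume that, for every class,
$$G_c(t)-G_c(q_c^\star)\le\lambda\{F_c(t)-(1-\alpha)\}\quad\text{whenever }0\le F_c(t)-(1-\alpha)\le r.\tag{3}$$
For small $r$, this follows from the Lipschitz bound and density floor used by Han et al., with $\lambda$ the largest ratio of the two.

**Theorem 4 (Sharp cost of small sets).** *Let $0<\lambda\le1$, $\beta>0$, $\bar\eta=\beta/(\lambda K)$ and $r\ge2\bar\eta$. Consider the least budget that ensures $\mathcal V\cap\{\mathrm{Exc}(\hat q)\le\beta\}$ with probability at least $1-\delta$, in the worst case over feature laws, tie-free scores and kernels that have uniform prevalences and satisfy (3). In each of the three regimes this budget is*
$$(2+o(1))\,\frac{v\lambda^2K^3}{\beta^2}\log\frac K\delta$$
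*as $\lambda K\to\infty$ and $r/v\to0$, uniformly in the other parameters.*

Controlling size directly therefore costs one quarter as much as controlling it through $\mathcal P_{\bar\eta}$. Validity is still needed in every class, but overshoots can average out.

## 6 Discussion and limitations

The bounds are worst-case over the label kernel. On a favorable kernel, queries and unlabeled inputs may still help. All lower bounds concern threshold rules for a fixed score.

The leading constants require $\eta/v\to0$ and $K\to\infty$. The second condition cannot be dropped. If $\pi_K\ge1-\eta/2$, then $|F_K-G_K|\le\eta/2$, so class $K$ needs no labels. For $K=2$, the stratified cost is then at most about $n_{\rm strat}/2$. For bounded $K$ we determine the cost only up to absolute factors.

Theorem 4 is narrower than Theorem 2, since its lower bound uses balanced classes and a constructed score. We report no experiments.

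## 7 Conclusion

The label cost of useful classwise thresholds is governed by the maximum of independent Gaussian errors, each scaled by its class's share of the sample. This remains true under adaptive acquisition and arbitrary imbalance. An auditor can compute the budget from $\alpha$, $\eta$, $\delta$ and the prevalences, sample nonadaptively, and report centered empirical quantiles.

## Appendix A. Proofs

Throughout, $\xi$ is below a small absolute constant, and $O(\cdot)$ hides only absolute constants. It suffices to prove the sharp bounds with $O(\xi)$ in place of $\xi$. Write
$$\bar\gamma=1-\gamma,\qquad \ell=-\log\gamma\ge\bar\gamma,\qquad \delta'=-\log(1-\delta).$$
Then $\delta\le\delta'\le\min\{2\delta,\log2\}$, and $T$ solves $\sum_c\ell(\pi_cT)=\delta'$.

### A.1 The Gaussian benchmark

**Lemma 5.**

*(i) The function $\ell$ is decreasing and convex. For $t\ge0$, $\bar\gamma(t)\le e^{-t/2}$ and $\ell(z+t)\le e^{-t/2}\ell(z)$.*

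*(ii) If $\ell(z)\le\log2$, then $z\ge1/3$. As $z\to\infty$, $\log\bar\gamma(z)\sim\log\ell(z)\sim-z/2$. For an absolute $C_0$ and all $z\ge1/3$, $\bar\gamma(z)\ge e^{-C_0z}$.*

*(iii) Relation (1) holds for all $K\ge1$. For uniform $\pi$, $T\sim2K\log(K/\delta)$ as $K/\delta\to\infty$.*

*(iv) Suppose $\sum_{c\le d}\ell(\pi_ct)\le\delta'$. If $d\ge K/3$, then $T\le10t$. If $d\ge\xi^2K/2$ and $K$ is large in terms of $\xi$, then $T\le(1+\xi)t$.*

*Proof.* (i) The density of $Z^2$ is proportional to $z^{-1/2}e^{-z/2}$. It decreases, so $\gamma$ is concave and $\ell$ is convex. Its form also gives $\bar\gamma(z+t)\le e^{-t/2}\bar\gamma(z)$ for $z\ge0$. This inequality passes to $\ell$ because $u\mapsto-\log(1-u)$ is increasing, convex and zero at $0$.

(ii) The normal density is below $0.4$, so $\gamma(1/3)\le0.8/\sqrt3<1/2$. The other claims follow from the normal tail asymptotic and continuity.

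(iii) Let $H$ be the right side of (1). Then $\sum_j\bar\gamma(4\pi_jH)\le\sum_j(\delta/j)^2\le\delta$, so $T\le4H$.

Conversely, $\bar\gamma(\pi_jT)\le\delta$ and $j\,\ell(\pi_jT)\le\delta'<1$. Hence $e^{-2C_0\pi_jT}\le\bar\gamma(\pi_jT)^2\le\delta/j$, which gives $T\ge H/(2C_0)$. For uniform $\pi$, apply (ii) to $\ell(T/K)=\delta'/K$.

(iv) Put $z=\pi_dt$. Every $\pi_ct$ is at least $1/3$. Also $d\,\ell(z)\le\delta'$, so $z\ge(\log d)/C_0$. For $u>0$, apply (i) separately to $c\le d$ and $c>d$:
$$\sum_{c\le K}\ell((1+u)\pi_ct)\le\Big(e^{-u/6}+\frac Kd\,e^{-uz/2}\Big)\delta'.$$
In the first case take $u=9$; the bracket is at most $4e^{-3/2}<1$. In the second take $u=\xi$; the bracket tends to $e^{-\xi/6}<1$ as $K\to\infty$. ∎

### A.2 Proof of the comparison proposition

*Curvature.* Let $\mathcal H$ be the stopped transcript, including internal randomness. Let $h_t$ be the value of $h^{a_t}$ at the $t$-th observation. The rules for acting and stopping do not depend on $\theta$. The posterior density on $\Theta$ is therefore proportional to
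$$L(\theta)=\prod_{t\le N}(1+\langle\theta,h_t\rangle).$$
Everywhere on $\Theta$,
$$-\partial_c^2\log L=\sum_{t\le N}\frac{h_{t,c}^2}{(1+\langle\theta,h_t\rangle)^2}\le\kappa_c:=\frac1{(1-\xi)^2}\sum_{t\le N}h_{t,c}^2.\tag{4}$$

Given $\theta$ and the past, $h_{t,c}^2$ has mean at most $(1+\xi)I_c(a_t)$ and is bounded by $\xi^2/R^2$. Let $M_c$ be the sum over $t\le N$ of its deviations from these conditional means. Orthogonality of martingale increments gives $\mathbb EM_c^2\le(1+\xi)\xi^2R^{-2}\mathbb EA_c$. Since $\Pr(\mathcal S)\ge1/2$, Cauchy–Schwarz yields
$$\mathbb E[|M_c|\mid\mathcal S]\le2\xi R^{-1}\sqrt{\mathbb EA_c}\le\xi\,\mathbb EA_c+\xi R^{-2}.$$
Consequently
$$\mathbb E[\kappa_c\mid\mathcal S]\le(1+O(\xi))(\bar A_c+\xi R^{-2}).\tag{5}$$

*One coordinate.* Fix $\mathcal H$, and put
$$z_c=\eta^2\kappa_c/4+\xi,\qquad \mathcal J=\{c:|\hat\theta_c|\le R-\eta/(2\xi)\}.$$
Take $c\in\mathcal J$ and fix the other coordinates. For $|u|\le1/\xi$, let $L_c(u)$ be the value of $L$ at $\theta_c=\hat\theta_c+u\eta/2$.

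By (4), $\phi(u)=L_c(u)e^{z_cu^2/2}$ is log-convex, and hence convex. Thus $\phi(u)+\phi(-u)$ is nondecreasing for $u\ge0$. Its average under the weight $e^{-z_cu^2/2}$ is therefore no larger on $[0,1]$ than on $[0,1/\xi]$. This gives
$$\frac{\int_{-1}^1L_c}{\int_{-1/\xi}^{1/\xi}L_c}\le\frac{\gamma(z_c)}{\gamma(z_c/\xi^2)}\le e^{-(1-\xi)\ell(z_c)}.\tag{6}$$
For the last step, Lemma 5(i) and $z_c\ge\xi$ give $\ell(z_c/\xi^2)\le e^{-(1/\xi-\xi)/2}\ell(z_c)\le\xi\,\ell(z_c)$.

*All coordinates.* Start from the box $\{\theta\in\Theta:\|\theta-\hat\theta\|_\infty\le\eta/2\}$. Widen its sides indexed by $\mathcal J$ to $[-R,R]$, one at a time. Fubini's theorem and (6) give
$$\Pr(\mathcal S\mid\mathcal H)\le e^{-W},\qquad W=(1-\xi)\sum_{c\in\mathcal J}\ell(z_c).$$
Since $W$ is a function of $\mathcal H$, we have $\mathbb E[1_{\mathcal S}e^W]\le1$. Jensen's inequality then gives $\mathbb E[W\mid\mathcal S]\le\delta'$.

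*The boundary.* On $\mathcal S$, the event $c\notin\mathcal J$ forces $|\theta_c|>R-\eta/\xi$. This has prior probability at most $\xi^2$, so $\Pr(c\in\mathcal J\mid\mathcal S)\ge1-\xi$. Apply Jensen's inequality to $\ell$ conditionally on $\mathcal S\cap\{c\in\mathcal J\}$. Because $z_c\ge0$ and $\ell$ decreases,
$$(1-\xi)^2\sum_c\ell\Big(\frac{\mathbb E[z_c\mid\mathcal S]}{1-\xi}\Big)\le\delta'.$$
By Lemma 5(i), $\sum_c\ell(z_c')\le\delta'$, where
$$z_c'=\frac{\mathbb E[z_c\mid\mathcal S]}{1-\xi}+4\log\frac1{1-\xi}\le(1+O(\xi))\frac{\eta^2\bar A_c}4+O(\xi).$$
The last inequality uses (5). Lemma 5(ii) gives $z_c'\ge1/3$, so the additive $O(\xi)$ can be absorbed into the multiplicative factor. ∎

### A.3 Proof of the label complexity theorem

#### (a) Sufficiency

**Lemma 6.** *For each $\xi$ there is $c'_\xi>0$ with the following property. Suppose $|\nu-(1-\alpha)|\le c'_\xi v$, $0<w\le c'_\xi v$ and $z=mw^2/v\ge1/3$. Then the $\lceil m\nu\rceil$-th order statistic $V$ of $m$ independent uniforms satisfies*
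$$\Pr(|V-\nu|>w)\le\bar\gamma((1-\xi)z).$$

*Proof.* The probability is at most
$$\Pr\{\mathrm{Bin}(m,\nu-w)\ge m\nu\}+\Pr\{\mathrm{Bin}(m,\nu+w)\le m\nu\}.$$
Both terms are deviations of size $mw$ for a variable with variance $mv(1+O(c'_\xi))$. For small $c'_\xi$, Bernstein's inequality bounds their sum by $2e^{-(1-\xi/2)z/2}$. By Lemma 5(ii), this suffices when $z$ exceeds some $z_\xi$ depending only on $\xi$.

For $z\in[1/3,z_\xi]$, the Berry–Esseen theorem bounds the sum by $\bar\gamma((1-\xi/2)z)+O((mv)^{-1/2})$. Here $mv=zv^2/w^2$, so the error term is $O(c'_\xi)$. The gap $\bar\gamma((1-\xi)z)-\bar\gamma((1-\xi/2)z)$ has a positive minimum on this interval. A small enough $c'_\xi$ completes the proof. ∎

Given the class counts, the coverages $F_c(\hat q_c)$ are independent uniform order statistics. We apply Lemma 6 with $w=\eta/2$.

In the stratified regime, take $m_c=\lceil8v\eta^{-2}\log(K/\delta)/(1-\xi)\rceil$. Each class then fails with probability at most $\delta/K$.

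In the other two regimes, draw $n=\lceil4v\eta^{-2}T(1+\xi)/(1-\xi)^2\rceil$ independent pairs. Recall that every $\pi_cT\ge1/3$. If all $m_c\ge(1-\xi)n\pi_c$, the conditional success probability is at least
$$\prod_c\gamma((1+\xi)\pi_cT)\ge\exp(-e^{-\xi/6}\delta').$$
Put $M=2\xi^2v/\eta^2$, which tends to infinity as $\eta/v\to0$. By Chernoff's bound and Lemma 5(ii), some count falls short with probability at most
$$\sum_ce^{-M\pi_cT}\le e^{-(M-C_0)/3}\sum_c\ell(\pi_cT)=e^{-(M-C_0)/3}\delta'.$$
Using $1-u\ge e^{-2u}$ on $[0,1/2]$, the overall success probability is at least
$$\exp\{-(e^{-\xi/6}+2e^{-(M-C_0)/3})\delta'\}.$$
This is at least $1-\delta$ once $M$ is large in terms of $\xi$. Rounding is negligible in both cases because $v/\eta^2\to\infty$. ∎

#### A hard family for every score

*Construction.* The parameters are a number $d<K$ of foreground classes and $\omega,\lambda,b_*\in(0,1]$. We take $\lambda=1$ except in Appendix A.5. Put
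$$\rho=\xi b_*v,\quad R=\rho/2,\quad \mu_-=1-\alpha-\rho,\quad \mu_+=\alpha-\rho,\quad J=\frac1{(1-\xi)v}.$$
Then $\mu_-\mu_+\ge v-\rho\ge1/J$. Split $[0,1]$ into consecutive intervals $B_-,B_0,B_+$ with lengths
$$|B_0|=2\rho\lambda,\qquad |B_\pm|=\frac{1-2\rho\lambda}{1-2\rho}\{\omega\mu_\pm+(1-\omega)\mu_\mp\}.$$
Let $f$ be the density that is constant on each interval, with masses $\mu_-,2\rho,\mu_+$. Let $g=1_{B_+}/|B_+|-1_{B_-}/|B_-|$.

On $B_0$ we have $f=1/\lambda$ and $g=0$. On $B_\pm$ we have $f\le1/\omega$, $|g|/f=1/\mu_\pm$ and $g^2/f=1/(|B_\pm|\mu_\pm)$. Hence
$$|g|\le Jf,\qquad \int_0^1\frac{g^2}f=\frac1{\mu_-}+\frac1{\mu_+}\le J,\qquad (1-\omega)\frac{g^2}f\le J.\tag{7}$$

The variables $U_c(x)=G_c(s(x,c))$ are each uniform under $Q$, with arbitrary dependence. We will choose the parameters so that
$$b(x):=1-\sum_{c\le d}\pi_cf(U_c(x))\ge b_*\quad\text{for every }x.\tag{8}$$
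Then $\bar\pi:=\sum_{c>d}\pi_c=\int b\,dQ\ge b_*$. For $\theta\in[-R,R]^d$, define
$$p_\theta(c\mid x)=\begin{cases}\pi_c\,(f+\theta_cg)(U_c(x)),&c\le d,\\[2pt] (\pi_c/\bar\pi)\big\{1-\sum_{j\le d}p_\theta(j\mid x)\big\},&c>d.\end{cases}$$
We can write $p_\theta(y\mid x)=p_0(y\mid x)(1+\langle\theta,h(x,y)\rangle)$, where
$$h_c(x,y)=1\{y=c\}\frac{g(U_c)}{f(U_c)}-1\{y>d\}\frac{\pi_cg(U_c)}{b(x)}.$$
By (7) and (8), $R\sum_c|h_c|\le RJ/b_*\le\xi$. So each $p_\theta$ is a valid kernel. Its prevalences are exactly $\pi$, because $\int f=1$ and $\int g=0$.

A stratified draw from class $y$ has density $p_\theta(y\mid x)/\pi_y$ with respect to $Q$. Both queries and stratified draws therefore satisfy (2).

*Information bounds.* Let $\zeta=\sup_{x,\,c\le d}p_0(c\mid x)/b(x)$. For a query at $x$ and $\omega<1$,
$$I_c(x)=\pi_c\frac{g^2}{f}(U_c)\Big(1+\frac{p_0(c\mid x)}{b(x)}\Big)\le\frac{\pi_cJ(1+\zeta)}{1-\omega}.\tag{9}$$
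A stratified draw from $y\le d$ has total information $\int g^2/f$. For $y>d$, the total is
$$\frac1{\bar\pi}\sum_{c\le d}\int\frac{\pi_c^2g(U_c)^2}{b}\,dQ\le\frac\zeta{\bar\pi}\sum_{c\le d}\pi_c\int_0^1\frac{g^2}f .$$
Thus, for every class $y$,
$$\sum_cI_c(y)\le J\max\{1,\zeta/b_*\}.\tag{10}$$

*Reduction.* Let $\Psi(u)=\int_0^uf$. For $c\le d$,
$$F_c(t)=\int_0^{G_c(t)}(f+\theta_cg).$$
This is strictly increasing in $G_c(t)$, and equals $\Psi(G_c(t))-\theta_c$ when $G_c(t)\in B_0$.

Let $\tau_c$ be $\Psi(G_c(\hat q_c))-(1-\alpha)$, clipped to $[-\rho,\rho]$. It is a function of the transcript. Put $D_c=\tau_c-\theta_c$. Since $|\theta_c|<\rho$, class $c$ is covered at level $1-\alpha$ exactly when $D_c\ge0$. In that case
$$F_c(\hat q_c)-(1-\alpha)\ge D_c,\qquad G_c(\hat q_c)-G_c(q_c^\star)\ge\lambda D_c,\tag{11}$$
with equality unless clipping occurs. On $\mathcal P_\eta$ we therefore have $0\le D_c\le\eta$. Hence $\hat\theta_c=\tau_c-\eta/2$ is within $\eta/2$ of $\theta_c$ for every $c\le d$.

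#### (b)–(d) Necessity

We use three choices of parameters.

| Purpose | $d$ | $\omega$ | $b_*$ | Bound on $\zeta$ |
|---|---|---|---|---|
| (b), queries and stream | $\lfloor\xi^2K\rfloor$ | $\xi$ | $1/2$ | $2\xi$ |
| (b), stratified | $\lfloor(1-\xi)K\rfloor$ | $1$ | $\xi$ | $\xi$ |
| (c), all regimes | $\lfloor K/2\rfloor$ | $2/3$ | $1/4$ | $3$ |

In the first and third rows, $f\le1/\omega$ and $\sum_{c\le d}\pi_c\le d/K$. So $1-b(x)$ is at most $\xi$ and $3/4$, respectively. This proves (8) and the bounds on $\zeta$.

In the second row $f\equiv1$, so $b=\bar\pi\ge\xi$. Also $\zeta=\pi_d/\bar\pi\le1/(K-d)\le\xi$ once $K\ge\xi^{-2}$.

Take a procedure that succeeds with at most $n$ labels, and let $\theta$ be uniform. When $\eta/v$ is small in terms of $\xi$, we have $\eta\le\xi^3R$. Proposition 1 then applies with $\mathcal S=\mathcal P_\eta$. We use the budget only through
$$\mathbb E[N\mid\mathcal S]+\xi\,\mathbb EN\le(1+\xi)n.\tag{12}$$

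*Part (b), queries and stream.* A stream procedure is a special query procedure. By (9) and (12), $\bar A_c\le(1+O(\xi))n\pi_c/v$. Proposition 1 gives
$$\sum_{c\le d}\ell(\pi_ct)\le\delta',\qquad t=(1+O(\xi))\frac{n\eta^2}{4v}.$$
For large $K$, Lemma 5(iv) yields $T\le(1+\xi)t$. Hence $n\ge(1-O(\xi))\,4v\eta^{-2}T$.

*Part (b), stratified.* By (10) and (12), $\sum_c\bar A_c\le(1+O(\xi))n/v$. Proposition 1 and the convexity of $\ell$ give $d\,\ell(t/d)\le\delta'$, with $t$ of the same form. So $t$ is at least the value of $T$ for $d$ equally likely classes. For large $K$, Lemma 5(iii) gives $t\ge(2-O(\xi))K\log(K/\delta)$, which is the claim.

*Part (c).* Fix $\xi$ to be a small absolute constant and use the third row. The same two arguments apply with $t=O(n\eta^2/v)$. Since $d\ge K/3$, the first gives $T\le10t$. The second, together with (1), gives $t\gtrsim d\log(d/\delta)\gtrsim K\log(K/\delta)$.

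*Part (d).* Suppose the expected number of labels is at most $n$ under every kernel. Then $\mathbb E[N\mid\mathcal S]\le n/(1-\delta)$. So (12) holds with $n/(1-\delta)$ in place of $n$, and the arguments are otherwise unchanged. ∎

### A.4 Proof of the threshold corollary

Under the density floor, $\mathcal P_{(1-\xi)\eta}$ implies $q_c^\star\le\hat q_c\le q_c^\star+\varepsilon$ for every class. This gives the upper bound.

For the lower bounds, keep the hard family. Use the score $U_c/f_{\min}$ for $c\le d$ and $b_*U_c/(2f_{\min})$ for $c>d$. This leaves the variables $U_c$ unchanged.

A foreground score has density exactly $f_{\min}$ on the image of $B_0$. That image contains $[q_c^\star,q_c^\star+\varepsilon]$ because $\eta\le R$.

Within a background class, $U_c$ has density between $b_*/2$ and $1/b_*$ on $[0,1]$. Its score therefore has density between $f_{\min}$ and $2f_{\min}/b_*^2$ on an interval. This interval contains $[q_c^\star,q_c^\star+\varepsilon]$, since $2\eta/b_*^2<\alpha$ for small $\eta/v$.

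All classes thus satisfy the density floor. Finally, $\mathcal V\cap\mathcal E_\varepsilon$ implies $0\le D_c\le\eta$ for $c\le d$, which is all that the necessity proof used. ∎

### A.5 Proof of the expected set size theorem

Fix $\xi$. We take $\lambda K$, and hence $K$, large in terms of $\xi$, and $r/v$ small in terms of $\xi$. Put $\Lambda=\log(K/\delta)$. The claimed budget is $n_0=2v\bar\eta^{-2}K\Lambda$.

#### Sufficiency

Let $w=(1-2\xi)\bar\eta$. Run Algorithm 1 at level $\nu=1-\alpha+w$ with
$$m=\lceil2vw^{-2}\log(3K/\delta)/(1-\xi)\rceil$$
scores per class. By Lemma 6, all coverage excesses lie in $[0,2w]\subset[0,r]$, except with probability $\delta/3$.

By the same lemma, each excess is above $(1+\xi)w$ with probability at most $(\delta/3K)^{\xi^2}$. The classes are independent. So the probability that this happens in at least $\xi K$ classes is at most $2^K(\delta/3K)^{\xi^3K}\le\delta/3$.

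Outside these two events, the excesses sum to at most $(1+2\xi)Kw\le K\bar\eta$. Condition (3) then gives $\mathrm{Exc}(\hat q)\le\beta$.

In the stream and query regimes, draw $\lceil Km/(1-\xi)\rceil$ pairs and keep the first $m$ scores of each class. Some class falls short with probability at most $Ke^{-\xi^2m/2}\le\delta/3$. In every regime the budget is $(1+O(\xi))n_0$.

#### Necessity

*Construction.* Use the hard family with the given $\lambda$ and
$$d=\lfloor(1-\xi)K\rfloor,\qquad\omega=\xi,\qquad b_*=\xi/2.$$
Let $X=(U,U',B)$ have independent coordinates, with $U,U'$ uniform on $[0,1)$ and $B$ uniform on $\{d+1,\dots,K\}$. Define
$$s(X,c)=(U+c/d)\bmod1\quad(c\le d),\qquad s(X,c)=U'+1\{B\ne c\}\quad(c>d).$$
Make one change to the kernel: give all background probability to the label $B$. Every prevalence is still $1/K$. The function $h$ and the bounds (9) and (10) are unchanged.

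The foreground scores of any input are equally spaced. An interval of length $l$ therefore contains at most $dl+1$ of them. Applying this to $B_-,B_0,B_+$ gives
$$1-b(x)\le\frac{d+2/\xi+1/\lambda}{K}\le1-\frac\xi2,\qquad \zeta\le\frac{2(1/\xi+1/\lambda)}{\xi K}\le\frac\xi2.$$
So (8) holds, and every query or stratified draw satisfies
$$\sum_cI_c(a)\le(1+O(\xi))/v.\tag{13}$$

Foreground classes satisfy (3) with equality, because $r\le R$. A background class has $F_c(t)=t$ and $G_c(t)=t/(K-d)$ on $[0,1]$. It satisfies (3) because $1/(K-d)\le\lambda$.

Consider a successful procedure with budget $n$. We may assume $n\le n_0$. Let $\theta$ be uniform, and let $\mathcal S$ be the success event. By (11), on $\mathcal S$,
$$D_c\ge0\ \ (c\le d),\qquad\sum_{c\le d}D_c\le K\bar\eta.\tag{14}$$

*Most coordinates are regular.* Take $L$ and $\kappa_c$ from Appendix A.2, and put $\Gamma_c=\partial_c\log L(\theta)$. Given $\theta$, this is a stopped martingale with mean zero. Hence $\mathbb E\Gamma_c^2\le\mathbb E\kappa_c$, and (13) gives $\sum_c\mathbb E\Gamma_c^2=O(n/v)$. Call $c\le d$ *regular* if
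$$\theta_c\le(1-\xi)R,\qquad D_c\le\bar\eta/\xi,\qquad|\Gamma_c|\le\xi^2\Lambda/\bar\eta .$$

Given $\mathcal S$, the expected number of coordinates that violate the first condition is at most $\xi K$, by the prior. At most $\xi K$ violate the second, by (14). For the third, Chebyshev's inequality and $n\le n_0$ bound the expected number by $O(K/(\xi^4\Lambda))$, which is at most $\xi K$ for large $K$.

*Few regular coordinates have a small margin.* Call a regular coordinate *tight* if
$$(1+\xi)^2\kappa_cD_c^2/2\le(1-3\xi)\Lambda .$$
Fix $\mathcal H$, and let $\mathcal O=\{\theta\in\Theta:\theta_j\le\tau_j\ \forall j\}$. Let $\mathcal O_c\subset\Theta$ be the set on which only the $c$-th of these inequalities fails. The sets $\mathcal O_c$ are disjoint, and validity fails on each. Hence $\sum_c\Pr(\theta\in\mathcal O_c)\le\delta$.

Suppose $\theta\in\mathcal O$, $c$ is tight, and $D_c>0$; the case $D_c=0$ has probability zero. Move coordinate $c$ to
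$$\theta_c'=\theta_c+(1+\xi)D_c=(1+\xi)\tau_c-\xi\theta_c .$$
Since $2\bar\eta/\xi\le\xi R$, the new point $\theta'$ lies in $\Theta$, and hence in $\mathcal O_c$. Taylor's theorem and (4) give
$$\log\frac{L(\theta')}{L(\theta)}\ge-2D_c|\Gamma_c|-\frac{(1+\xi)^2\kappa_cD_c^2}2\ge-(1-\xi)\Lambda .$$
The map $\theta\mapsto\theta'$ is injective and has absolute Jacobian $\xi$. Therefore
$$\Pr(\theta\in\mathcal O_c\mid\mathcal H)\ge\xi e^{-(1-\xi)\Lambda}\Pr(\theta\in\mathcal O,\ c\text{ tight}\mid\mathcal H).$$
Sum over $c$, average over $\mathcal H$, and use $\delta e^\Lambda=K$. Since $\mathcal S$ implies $\theta\in\mathcal O$, the expected number of tight coordinates given $\mathcal S$ is at most $2Ke^{-\xi\Lambda}/\xi$. This is at most $\xi K$ for large $K$.

*Extracting the budget.* Let $M$ count the regular coordinates that are not tight. We have shown that $\mathbb E[M\mid\mathcal S]\ge(1-O(\xi))K$. Each such coordinate has $\kappa_cD_c^2\ge(2-O(\xi))\Lambda$. On $\mathcal S$, Hölder's inequality and (14) give
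$$M\{(2-O(\xi))\Lambda\}^{1/3}\le\sum_c\kappa_c^{1/3}D_c^{2/3}\le\Big(\sum_c\kappa_c\Big)^{1/3}(K\bar\eta)^{2/3}.$$
Take expectations given $\mathcal S$, use the concavity of the cube root, and cube. Inequality (5) holds for any event of probability at least $1/2$, so together with (13) it gives
$$(2-O(\xi))\frac{K\Lambda}{\bar\eta^2}\le\sum_c\mathbb E[\kappa_c\mid\mathcal S]\le(1+O(\xi))\Big(\frac nv+\frac{\xi K}{R^2}\Big).$$
Since $\bar\eta\le R$ and $\Lambda\ge1$, the term $\xi K/R^2$ is at most $\xi K\Lambda/\bar\eta^2$. Hence $n\ge(1-O(\xi))n_0$. ∎
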